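# The price of subsampling: Exact minimax risk in imbalanced data sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that all but about $k$ of $n$ labeled points are easy to classify, and that only $N$ points can be kept. We determine how much predictive accuracy must be lost. For models with $M$ members, when $k\ll n$ and $\log n\ll\log M\ll k\wedge N$, the minimax excess log loss is asymptotic to $K\log M/n$, where $K=\log(n/k)/\log(N/k)$ if $N\ge ek$ and $K=(ek/N)\log(n/k)$ otherwise. The lower bound covers adaptive, multi-pass accept–reject schemes, and it holds for logistic regression with one active feature. The upper bound is attained in one pass, under arbitrary misspecification, by a new sampler that supplies its own pilot.

Local case-control sampling doubles the asymptotic variance while keeping about $2k$ points. Our result shows that a factor of two valid over all models takes about $\sqrt{nk}$ points. A second exact formula, for models with bounded odds ratios, joins the two regimes and shows that the classical factors $2$ and $1+1/c$ are minimax in the local limit. We also show that schemes with a single pilot can be nearly as bad as uniform sampling.

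## 1. Introduction

Large classification data sets are often thinned before they are stored or analyzed. If one class is rare, or if most labels are obvious from the features, the rare and surprising points appear to carry most of the information. This article asks how small a subsample can be for a given loss of accuracy, when both the sampling rule and the estimator are chosen as well as possible.

### 1.1. The factor of two

Local case-control sampling [Fithian and Hastie (2014)] accepts $(x,y)$ with probability $|y-\tilde p(x)|$, where $\tilde p$ is a pilot estimate of $\mathbb P(Y=1\mid X=x)$. If the Bayes error is $k/n$, an accurate pilot leaves at most about $2k$ points. The resulting logistic regression estimate has twice the asymptotic variance of the full-data MLE. With about $(1+c)k$ points the factor falls to $1+1/c$.

These factors are derived for a correct model of fixed dimension, with a consistent and independent pilot. Fithian and Hastie leave open how large the pilot must be, what a data-dependent pilot does, and what happens for flexible or high-dimensional models. They give no lower bound. We study these questions as one minimax problem, in which every point used by the pilot is charged to the budget.

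### 1.2. Notation and problem setting

The data are $n$ i.i.d. pairs $(x_i,y_i)\in\mathcal X\times\{0,1\}$ with law $\mathbb P$. For $u\in[0,1]$ write $u[1]=u$, $u[0]=1-u$ and $\ell(u,y)=-\log u[y]$. The risk of $p:\mathcal X\to[0,1]$ is $R(p)=\mathbb E\,\ell(p(X),Y)$. For numbers $u,v$, $\mathrm{KL}(u\|v)$ is the divergence between the corresponding Bernoulli laws.

A *model* is a set $\mathcal F$ of measurable functions $p:\mathcal X\to(0,1)$. Its *classifiers* are the rules $\mathbf 1\{p>1/2\}$, $p\in\mathcal F$, together with the constant $0$. We call $\mathbb P$ *$k$-imbalanced* if one of these classifiers has error probability at most
$$\rho=k/n .$$
This includes both marginal and conditional imbalance.

A *subsampling procedure with budget $N$* is shown all the labels and then takes at most $n^2$ steps. At each step it chooses a point $i$ not yet accepted and a function $a:\mathcal X\to[0,1]$. The point is accepted with probability $a(x_i)$, in which case $x_i$ is revealed. The choices may be randomized and may depend on everything seen so far. The procedure must stop after $N$ acceptances, and it may return any function $\hat p$.

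This definition allows many passes and arbitrary updating of the pilot. It does not allow the procedure to accumulate statistics, such as gradient sums, over discarded points. A procedure that could do so would not need a subsample.

The minimax excess risk is
$$\mathcal E=\sup_{\mathcal X,\ |\mathcal F|\le M}\ \inf_{\text{procedures}}\ \sup_{k\text{-imbalanced }\mathbb P}\Big\{\mathbb E R(\hat p)-\min_{p\in\mathcal F}R(p)\Big\}.$$
In asymptotic statements $n\to\infty$, the other parameters depend on $n$, and
$$N\le n,\qquad \rho\to0,\qquad \log n=o(\log M),\qquad \log M=o(k\wedge N).\tag{1}$$

### 1.3. Main results

**Theorem 1.** *Under (1), $\mathcal E\sim K\log M/n$, where*
$$K=\begin{cases}\dfrac{\log(n/k)}{\log(N/k)},& N\ge ek,\\[3mm] \dfrac{ek}{N}\log(n/k),& N\le ek.\end{cases}$$
*The upper bound is attained in one pass. The lower bound holds for a correctly specified logistic regression in which one of $M$ binary features is active.*

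The full data have $K=1$, so $K$ is the price of subsampling. It equals $2$ at $N=\sqrt{nk}$. With $N=O(k)$ it is unbounded for every procedure.

The next theorem locates the classical factors. For $T>1$, define $\mathcal E_T$ like $\mathcal E$, with two restrictions. The model must contain the true conditional probability, and at each $x$ the odds given by any two members must differ by a factor of at most $T$. For $t>0$ and $q\in[0,1]$ let
$$\Phi_t(q)=qt\log t-(1-q+qt)\log(1-q+qt).$$

**Theorem 2.** *Assume (1) and $\log M=o\{(1-1/T)^2(k\wedge N)\}$. Then $\mathcal E_T\sim K_T\log M/n$, where*
$$K_T=\frac{n\,\Phi_T(k/n)}{N\max_{0\le q\le 1\wedge (k/N)}\Phi_T(q)} .$$

As $T\to1$, $\Phi_T(q)\sim(T-1)^2q(1-q)/2$ uniformly in $q$. Hence $K_T\to1+1/c$ when $N=(1+c)k$ and $c\ge1$. In this local limit no procedure improves on the constants of Fithian and Hastie. At the other extreme, $K_T\sim K$ once $T\ge n/k$. For $\rho=10^{-4}$ the two formulas give the following values.

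| Budget $N$ | $2k$ | $6k$ | $100k$ |
|---|---|---|---|
| Local price $1+1/c$ | 2 | 1.2 | 1.01 |
| Unrestricted price $K$ | 12.5 | 5.1 | 2 |

### 1.4. Related work

The efficiency $c/(c+1)$ of $c$ controls per case is classical [Ury (1975)]. Outcome-dependent subsampling has been developed further by Wang, Zhu and Ma (2018), Han et al. (2020), Shen, Chen and Yu (2021) and Wang, Zhang and Wang (2021). These papers compare or optimize asymptotic variances in fixed dimension.

Wang (2020) shows that $N/k\to\infty$ gives full efficiency in rare-event logistic regression, and conjectures that such conclusions hold more generally. Wang et al. (2026) obtain one for sparse models whose active variables can be selected consistently. By Theorem 1, full efficiency in log loss over all models requires $N/k=(n/k)^{1-o(1)}$.

The closest finite-sample result is that of Mineiro and Karampatziakis (2013). They sample in proportion to the loss of a given pilot and prove upper bounds of order $n^{-1/2}$ for bounded losses. FilterBoost [Bradley and Schapire (2007)] also filters with an evolving fit. Fu and Ning (2026) prove minimax bounds, up to logarithms, for the different problem in which points are selected before their labels are seen.

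Several of our tools are borrowed. Averaging sequential predictions gives the full-data bound $\log M/n$ [Yang and Barron (1999)]. Importance-weighted exponential weights come from label-efficient prediction [Cesa-Bianchi, Lugosi and Stoltz (2005)], where Castro, Hellström and van Erven (2023) seek the smallest sampling rate that preserves a regret bound. Our pilot is chosen by defensive forecasting [Vovk, Takemura and Shafer (2005), Chernov et al. (2010)]. The lower bounds hide one coordinate among many, as in Shamir (2014), and use the orthogonality argument of statistical query theory [Blum et al. (1994)].

## 2. Subsampling with a single pilot

We first show why the pilot must be refreshed. A *two-stage procedure* receives two independent samples of size $n$. It accepts points of the first independently with probability $a_1(x,y)$. From the accepted points it chooses an acceptance function $a_2$ for the second sample. It then computes $\hat p$ from all accepted points. Their expected number must be at most $N$ under every $k$-imbalanced law.

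**Proposition 3.** *For all large $n$ there is a model with $M=n^{18}$ such that, for $k\ge1$ and $1\le N\le n$, every two-stage procedure has excess risk at least $1/(20N)$ under some $k$-imbalanced law.*

A uniform subsample already achieves $18\log n/N$ for this model. For $k=N=\lceil\sqrt n\,\rceil$, the procedure of Section 4.2 achieves $O(\log^2n/n)$.

*Proof.* Let $x=(x^1,x^2,x^3)$ consist of three blocks of $n^6$ bits. For $j=(j_1,j_2,j_3)$, let $p_j$ give probability $1-n^{-2}$ to the label $x^1_{j_1}\oplus x^2_{j_2}\oplus x^3_{j_3}$. Define three types of points.

- *Type 0.* All bits are independent. Those in $x^1$ are fair, the others are Bernoulli$(n^{-2})$, and $y=x^1_{j_1}$.
- *Type 1.* As type 0, except that $x^2_{j_2}=1$ and $y=1-x^1_{j_1}$.
- *Type 2.* As type 0, except that $x^2_{j_2}=x^3_{j_3}=1$.

Every mixture of the types is $k$-imbalanced and has $R(p_j)=O(n^{-2}\log n)$. Give mass $\mu=1/(8N)$ to each of types 1 and 2, and draw $j$ uniformly.

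Suppose $\varphi(x,y)\in[0,1]$ does not depend on $j_b$. Making the above change in block $b$ alters $\mathbb E\varphi$ by at most $n^{-2}$ in absolute value, on average over $j_b$. Indeed, relative to the product law of the block, the $n^6$ changes of density are orthogonal and have norm at most $n$, so Bessel's inequality applies.

Generate the data by drawing type 0 points and replacing some of them. Define a ghost run, with the same randomization, by undoing all replacements in the first sample and the type 2 replacements in the second. In the ghost run $a_2$ does not depend on $(j_2,j_3)$, and the output does not depend on $j_3$.

The two runs agree unless an undone replacement, or the point it replaced, is accepted. By the preceding bound, each such point has the type 0 acceptance rate up to $3n^{-2}$. The budget holds under the pure type 0 law, so the runs disagree with probability at most $4\mu N+o(1)=1/2+o(1)$.

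Let $e_b$ be the mean of $|y-\hat p(x)|$ over a fresh point of type $b$. The features of types 1 and 2 differ only in block 3. Taking $\varphi=|x^1_{j_1}-\hat p(x)|$ therefore gives $\mathbb E|e_1+e_2-1|\le n^{-2}$ for the ghost output. Since $\ell(u,y)\ge|y-u|$, the real output has average risk at least $\mu\{1/2-o(1)\}$. ∎

## 3. Self-piloted case-control sampling

### 3.1. The algorithm

Fix $\eta\in(0,1)$ and $\beta\in(0,1/2]$, and put $\gamma=1-\eta$. For a residual $r\in(0,1)$ define
$$b(r)=\frac{r^\gamma-r}{1-r},\qquad s(r)=1\wedge\frac r{1-r},\qquad a(r)=b(r)\vee s(r).$$
When the pilot predicts $v$, a point with label $y$ is accepted with probability $a_y=a(|y-v|)$. For small $v$ this keeps every case, and the overall acceptance rate predicted by the pilot is $v^\gamma$. The corresponding rate for local case-control sampling is about $2v$.

Let $\pi$ be a prior on a possibly infinite model $\mathcal F$, and let $\mathcal C$ be any finite set of classifiers. We maintain a measure $w$ on the disjoint union of $\mathcal F$ and $\mathcal C$. Initially $w$ is the equal mixture of $\pi$ and the uniform law on $\mathcal C$. Given $x$ and $v$, define multipliers
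$$g_p(y)=\Big(\frac{p(x)[y]}{v[y]}\Big)^{\eta/a_y},\qquad
g_c(y)=\begin{cases}1+\beta\,s(|y-v|)/a_y,& y=c(x),\\ 1-\beta,& y\ne c(x),\end{cases}$$
for $p\in\mathcal F$ and $c\in\mathcal C$. Put $G_y(x,v)=\int g(y)\,dw$. For $i=1,\dots,n$:

1. Let the pilot $v_i(x)$ be the smallest $v\in(0,1)$ with $G_0(x,v)=G_1(x,v)$.
2. With $v=v_i(x_i)$, draw $z_i\sim\mathrm{Bernoulli}(a_{y_i})$.
3. If $z_i=1$, keep the point and multiply $w$ by $g(y_i)$. Otherwise change nothing.

Return $\hat p=n^{-1}\sum_iv_i$.

The function $v_i$ depends only on points accepted before step $i$. On $\mathcal F$, the measure $w$ is proportional to a tempered posterior with Horvitz–Thompson weights. The weights on $\mathcal C$ control the subsample size.

### 3.2. Choosing the pilot

The acceptance function is designed for the following inequality.

**Lemma 4.** *For every $v\in(0,1)$, each multiplier satisfies*
$$\sum_y v[y]\,a_y\{g(y)-1\}\le0.\tag{2}$$

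*Proof.* For $g_c$, the label $c(x)$ contributes $\beta\{v\wedge(1-v)\}$. Since $a\ge s$, the other label contributes at most the negative of this.

For $g_p$, write $u=p(x)$ and assume $v\le1/2$ by symmetry. Then $a_1=1$ and $a_0\ge b(v)$. The map $a\mapsto a(e^{z/a}-1)$ is nonincreasing for each real $z$, so it suffices to take $a_0=b(v)$. After division by $v^\gamma$, (2) becomes
$$(1-v^\eta)\Big(\frac{1-u}{1-v}\Big)^{\eta/b(v)}\le1-u^\eta .$$
This says that $\psi(u)=\log(1-u^\eta)-\{\eta/b(v)\}\log(1-u)$ is minimized at $u=v$. Now
$$\psi'(u)=\frac\eta{1-u}\Big\{\frac1{b(v)}-\frac1{b(u)}\Big\}.$$
The function $b$ is increasing, because $1-b(r)=(1-r^\gamma)/(1-r)$ is a chord slope of a concave function. The claim follows. ∎

**Lemma 5.** *The pilot exists, and the total mass of $w$ never increases.*

*Proof.* Let $W$ be the current mass. By (2), $G_0\wedge G_1\le W$ for every $v$. Both functions are continuous in $v$ by dominated convergence. Moreover $G_1\to\infty$ as $v\to0$, and $G_0\to\infty$ as $v\to1$. Thus $G_1-G_0$ has a smallest zero, and there $G_0=G_1\le W$. ∎

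### 3.3. Risk and subsample size

**Theorem 6.** *Fix any sequence $(x_1,y_1),\dots,(x_n,y_n)$.*

*(a) For every probability measure $Q$ on $\mathcal F$,*
$$\mathbb E\sum_i\ell(v_i(x_i),y_i)\le\int\sum_i\ell(p(x_i),y_i)\,dQ(p)+\frac{\mathrm{KL}(Q\|\pi)+\log2}{\eta}.$$

*(b) Suppose some $c\in\mathcal C$ makes at most $k$ mistakes on the sequence, where $k>0$ and $\gamma(n/k)^\eta\ge2$. Then*
$$\mathbb P\Big\{\sum_iz_i>(1+10\beta)\,k^\gamma n^\eta\Big\}\le2|\mathcal C|e^{-\beta^2k}.$$

*Proof.* Write $g_{p,i}$ and $g_{c,i}$ for the multipliers at step $i$, evaluated at $y_i$.

(a) We may assume the right side is finite. Lemma 5 gives $\int\prod_ig_{p,i}^{z_i}\,d\pi\le2$. By the variational formula for relative entropy,
$$\int\sum_iz_i\log g_{p,i}\,dQ\le\mathrm{KL}(Q\|\pi)+\log2.$$
Given the past, $z_i\log g_{p,i}$ has mean $\eta\{\ell(v_i(x_i),y_i)-\ell(p(x_i),y_i)\}$. Take expectations.

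(b) Put $A=\eta\rho^\gamma\le1$ and $B=\gamma\rho^{-\eta}+A-1\ge1$, so that
$$(n-k)A+k+kB=k^\gamma n^\eta.\tag{3}$$
With $\omega=r/(1-r)$, the weighted arithmetic–geometric mean inequality gives
$$b(r)=\omega^\gamma(1+\omega)^\eta-\omega\le\gamma\rho^{-\eta}\omega+\eta\rho^\gamma(1+\omega)-\omega=A+B\omega.$$
Since $a\le1\le B$, it follows that $a(r)\le A+Bs(r)$ for all $r$.

Set $\kappa=\beta/\{(1+\beta)B\}$ and $\theta=\log(1+\kappa)$. Consider the conditional mean of $(e^\theta/g_{c,i})^{z_i}$. If $c$ is correct at step $i$, then $1\le g_{c,i}\le1+\beta$, and this mean equals
$$1+a\Big(\frac{e^\theta}{g_{c,i}}-1\Big)\le1+a\kappa-\frac{\beta s}{1+\beta}\le e^{A\kappa},$$
where $a$ and $s$ are evaluated at the current residual. If $c$ errs, the mean is at most $\exp\{\theta+\beta/(1-\beta)\}$, which is the larger bound. Lemma 5 gives $\prod_ig_{c,i}^{z_i}\le2|\mathcal C|$. Therefore
$$\mathbb E e^{\theta\sum z_i}\le2|\mathcal C|\exp\Big\{(n-k)A\kappa+k\theta+\frac{k\beta}{1-\beta}\Big\}.$$
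Apply Markov's inequality and $\theta\ge\kappa/(1+\beta)$. Except with probability $2|\mathcal C|e^{-\beta^2k}$,
$$\sum_iz_i\le(1+\beta)(n-k)A+k+(1+\beta)^2\Big(\frac1{1-\beta}+\beta\Big)kB.$$
The coefficient of $kB$ is at most $1+10\beta$ on $[0,1/2]$, by convexity. Now use (3). ∎

For i.i.d. data, $v_i$ is independent of $(x_i,y_i)$. Convexity of $R$ then turns (a) into
$$\mathbb ER(\hat p)\le\int R\,dQ+\frac{\mathrm{KL}(Q\|\pi)+\log2}{\eta n}.\tag{4}$$

**Example 1 (Misspecified logistic regression).** Let $x\in\mathbb R^d$ with $\|x\|\le1$ and $d\le n$, and let $\operatorname{logit}p_\vartheta(x)=\vartheta'x$. Take $\eta=1/2$, $\pi=N(0,I)$, $Q=N(\vartheta,(d/n)I)$ and $\mathcal C=\{0\}$. The loss has Hessian at most $xx'/4$, so for every $\mathbb P$ and every $\vartheta$,
$$\mathbb ER(\hat p)\le R(p_\vartheta)+\frac{\|\vartheta\|^2+d\log(n/d)+d/8+2\log2}{n}.$$
If the data contain at most $k\le n/16$ cases, at most $(1+10\beta)\sqrt{nk}$ points are kept, with probability at least $1-2e^{-\beta^2k}$.

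## 4. The minimax risk

### 4.1. Preliminaries

Let $d(u,v)=u\log(u/v)-u+v\ge0$ and $z=1-q+qt$. The function $\Phi_t$ is concave and vanishes at $0$ and $1$. Direct calculation gives
$$\Phi_t(q)=q\,d(t,z)+(1-q)\,d(1,z),\qquad\Phi_t'(q)=d(t,z)-d(1,z).\tag{5}$$
If the odds of $u$ are $t$ times the odds of $q$, then
$$\mathrm{KL}(u\|q)=\Phi_t(q)/z.\tag{6}$$
The following facts are proved in Appendix A.

**Lemma 7.** *Assume (1), let $n$ be large, and let $q_T$ attain the maximum in the definition of $K_T$.*

*(a) $(k/N)\wedge e^{-1}\le q_T\le(k/N)\wedge\frac12$, and $N\Phi_T(q_T)\ge(T-1)^2(k\wedge N)/(16T)$.*

*(b) $1\le K_T\le K$. If $T\ge1/\rho$, then $K_T\sim K$.*

*(c) If $T\le1/\rho$, then $\Phi_T(\rho)\sim\rho\,\Phi_T'(0)$.*

*(d) If $t-1=(1-\delta)(T-1)$ with $0<\delta<1$, then $K_t\ge(1-\delta)K_T$.*

### 4.2. Upper bounds

To enforce the budget, we stop and return the constant $1/2$ if $N$ points are accepted. Losses are nonnegative, so this adds at most $\log 2$ times the probability of stopping to the expected risk.

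**Proposition 8.** *If $N\le n$, $\rho\to0$, $M\to\infty$ and $\log(nM)=o(k\wedge N)$, then $\mathcal E\le(1+o(1))K\log M/n$.*

*Proof.* Fix $\varepsilon\in(0,1/2]$ and put $\rho'=(1+\varepsilon)\rho$. Let $\lambda$ be the point of $[e,1/(e\rho')]$ nearest to $N/k$. Use the algorithm of Section 3 with $\pi$ uniform, $\mathcal C$ the classifiers of the model, $\beta=\varepsilon$ and $\eta=\log\lambda/\log(1/\rho')$. Run it on the first
$$n'=\big\lfloor(1+\varepsilon)^{-12}\min\{n,\ N/(\lambda\rho)\}\big\rfloor$$
points.

The quantity $(1-\eta)\lambda$ is concave in $\lambda$, and it is at least $2$ at both endpoints once $\rho'\le e^{-4}$. By Chernoff's bound, the best classifier makes at most $\rho'n'$ mistakes, except with probability $e^{-\varepsilon^2\rho n'/3}$. Theorem 6(b) then bounds the subsample size by $(1+10\varepsilon)\lambda\rho'n'<N$, except with probability $2(M+1)e^{-\varepsilon^2\rho n'}$. Both probabilities are $o(1/n)$, because $\rho n'$ is at least a constant multiple of $k\wedge N$.

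By (4), the excess risk is at most
$$\frac{\log 2M}{\eta n'}+o(1/n)=(1+o(1))(1+\varepsilon)^{12}\Big(1\vee\frac{\lambda k}N\Big)\frac{\log(n/k)}{\log\lambda}\cdot\frac{\log M}n.$$
In each of the three cases defining $\lambda$, this is asymptotic to $(1+\varepsilon)^{12}K\log M/n$. Let $\varepsilon\to0$. ∎

For bounded odds ratios we use the conditional likelihood of the subsample, as local case-control sampling does.

**Proposition 9.** *Under (1), if $T\le1/\rho$, then $\mathcal E_T\le(1+o(1))K_T\log M/n$.*

*Proof.* Let $q=q_T\le1/2$, and replace the acceptance function by
$$a(r)=1\wedge\frac{(1-q)r}{q(1-r)}.$$
Given a pilot value $v$, let $u^S=ua_1/\{ua_1+(1-u)a_0\}$. This is the probability of a case given acceptance, when the original probability is $u$. Note that $v^S$ is $v$ clipped to $[q,1-q]$.

Start from uniform weights on $\mathcal F$ alone, and use the multipliers $g_p(y)=p(x)^S[y]/v^S[y]$. Choose $v\in[\min_pp(x),\max_pp(x)]$ so that the weighted mean of $p(x)^S$ equals $v^S$. Such a $v$ exists by the intermediate value theorem. Updates then preserve total mass, so the true $p$ satisfies
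$$\prod_ig_{p,i}^{z_i}\le M.\tag{7}$$

*Risk.* Abbreviate $p(x)$ to $p$. Put $\hat a=pa_1+(1-p)a_0$ and $D=\hat a\,\mathrm{KL}(p^S\|v^S)$. Taking logarithms and expectations in (7) gives $\sum_i\mathbb ED_i\le\log M$. We claim that
$$\mathrm{KL}(p\|v)\le\frac{q\,\Phi_T'(0)}{\Phi_T(q)}\,D.\tag{8}$$
If $q\le v\le1-q$, then $D=\mathrm{KL}(p\|v)$, and the coefficient is at least one by concavity. By symmetry it remains to treat $v<q$, and we may assume $p\ne v$.

Let $t\in[1/T,T]$ be the odds ratio of $p$ to $v$. It is also the odds ratio of $p^S$ to $v^S=q$, and $\hat a=(v/q)(1-q+qt)/(1-v+vt)$. By (6) and concavity,
$$\frac{\mathrm{KL}(p\|v)}D=\frac{\Phi_t(v)/v}{\Phi_t(q)/q}\le\frac{\Phi_t'(0)}{\Phi_t(q)/q}=\frac{t\log t-t+1}{\Phi_t(q)/q}.$$
In the last ratio, both functions of $t$ vanish with their first derivatives at $t=1$. Their second derivatives are positive and have the increasing ratio $(1-q+qt)/(1-q)$. Two applications of the monotone form of l'Hôpital's rule show that the ratio increases in $t$. This proves (8).

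*Size.* Fix $\varepsilon\in(0,1)$ and put $\theta=q\varepsilon^2/2$. Given the past and $x_i$,
$$\mathbb E\big(e^\theta g_{p,i}^{-1/2}\big)^{z_i}=1+\hat a\Big(e^\theta\sum_y\sqrt{p^S[y]\,v^S[y]}-1\Big).$$
If $p^S[y]<(1-\varepsilon)^2q$ for some $y$, the sum is at most $1-\theta$, because $v^S[y]\ge q$. The expectation is then at most one. Otherwise $(1-\varepsilon)^2q\,\hat a\le p\wedge(1-p)$, and $p\wedge(1-p)$ has mean at most $\rho$. Using (7) and $e^\theta-1\le\theta/(1-\varepsilon)$, after $n'$ points we have
$$\mathbb Ee^{\theta\sum z_i}\le\sqrt M\exp\Big\{\frac{\theta n'\rho}{(1-\varepsilon)^3q}\Big\}.\tag{9}$$

Take $n'=\lfloor(1-\varepsilon)^4qN/\rho\rfloor\le n$. The budget is reached with probability at most $\sqrt Me^{-\varepsilon^3qN/2}=o(1/n)$. By (8) and Lemma 7(c), the average of the first $n'$ pilots has excess risk at most
$$\frac{q\,\Phi_T'(0)\log M}{n'\,\Phi_T(q)}=\frac{1+o(1)}{(1-\varepsilon)^4}\cdot\frac{K_T\log M}n.$$
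Let $\varepsilon\to0$. ∎

### 4.3. Lower bound

The construction hides a rare but strong risk factor among decoys. Informally, each case carrying the factor costs $\log(n/k)$ in loss while the factor is unknown. It supplies only $\log(N/k)$ units of evidence, and identifying the factor takes $\log M$ units. The main work is to show that adaptive selection, and the information in rejections, cannot speed this up.

**Proposition 10.** *Under the assumptions of Theorem 2, if $T\le1/\rho$, then $\mathcal E_T\ge(1-o(1))K_T\log M/n$.*

*Proof.* Fix $\delta\in(0,1)$. Let $t=1+(1-\delta)(T-1)$ and $q=q_t$, and set
$$\nu_0=\frac{(1-\delta)\log M}{N\Phi_t(q)},\qquad\nu_1=t\nu_0,\qquad\nu=q\nu_1+(1-q)\nu_0.$$
By Lemma 7(a), $\nu_1\to0$.

Let $\mathcal X=\{0,1\}^M$. Under $\mathbb P_0$, the label is Bernoulli$(\rho)$, the coordinates $x(1),\dots,x(M)$ are Bernoulli$(\nu)$, and all are independent. The law $\mathbb P_j$ is the same, except that $x(j)$ is Bernoulli$(\nu_y)$ given the label $y$.

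The function $p_j(x)=\mathbb P_j(Y=1\mid x)$ is logistic in $x(j)$. Its odds ratio is $1+(t-1)/(1-\nu_1)$, which is at most $T$ for large $n$. So the model $\{p_1,\dots,p_M\}$ is admissible, and each $\mathbb P_j$ is $k$-imbalanced. Given $y$, the density of $\mathbb P_j$ with respect to $\mathbb P_0$ is a function $r_y(x(j))$ with values in $[1/n,n]$.

*The value of knowing $j$.* Write $R_j$ for risk under $\mathbb P_j$ and $h$ for binary entropy. Let $\bar\nu=\rho\nu_1+(1-\rho)\nu_0$. Since $\mathrm{KL}\ge d$, (5) gives
$$h(\rho)-R_j(p_j)=\sum_y\rho[y]\,\mathrm{KL}(\nu_y\|\bar\nu)\ge\nu_0\Phi_t(\rho)=(1-\delta)\frac{K_t\log M}n.\tag{10}$$

*The evidence in a subsample.* Put $I_y=\mathrm{KL}(\nu_y\|\nu)=d(\nu_y,\nu)+d(1-\nu_y,1-\nu)$. The first term is at least $(\nu_y-\nu)^2/(2\nu_1)$, and the second is at most $(\nu_y-\nu)^2/(1-\nu)$. Thus $I_y\sim d(\nu_y,\nu)$.

With probability tending to one, the data contain at most $k+k^{2/3}$ cases. We have $\Phi_t'(q)\ge0$, and either $\Phi_t'(q)=0$ or $q=k/N$. On this event, (5) shows that every set $S$ of at most $N$ points satisfies
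$$\sum_{i\in S}I_{y_i}\le(1+o(1))\,\nu_0\{N\,d(1,1-q+qt)+k\,\Phi_t'(q)\}=(1-\delta+o(1))\log M.\tag{11}$$

*Exposed coordinates.* Realize each acceptance decision by comparing $a(x_i)$ with an independent uniform variable. Condition on these variables and on the procedure's own randomness. Each step now asks whether $x_i$ lies in some set.

Let $B_i\subseteq\mathcal X$ be the set of values consistent with the earlier rejections of point $i$. A step concerning $i$ splits $B_i$ into an accepting part $C^+$ and a rejecting part $C^-$.

Let $\tilde p$ be the output clipped to $[n^{-2},1-n^{-2}]$. Clipping raises the risk by at most $2n^{-2}$. Put $\zeta=n^{-5}$, and say that $\varphi:\mathcal X\to[0,1]$ *exposes* $j$ if
$$\big|\mathbb E_0\,\varphi(X)\{X(j)-\nu\}\big|>\zeta^2.$$
Let $L$ be the set of indices exposed by the indicator of some $C^\pm$ arising in the run, or by one of the two functions $\ell(\tilde p(\cdot),y)/(2\log n)$. By Bessel's inequality,
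$$|L|\le(2n^2+2)\zeta^{-4}.\tag{12}$$

**Lemma 11.** $M^{-1}\sum_j\mathbb P_j(j\in L)\to0$.

The proof is in Appendix B. Now $r_y(x(j))-1$ is a multiple of $x(j)-\nu$, with coefficient at most $n$ in absolute value. So if $j\notin L$,
$$R_j(\tilde p)\ge R_0(\tilde p)-2n\zeta^2\log n\ge h(\rho)-o(1/n).$$
The last step holds because $X$ and $Y$ are independent under $\mathbb P_0$. The excess risk under $\mathbb P_j$ is always nonnegative. By (10), Lemma 11 and Lemma 7(b),(d), its average over $j$ is at least $(1-o(1))(1-\delta)^2K_T\log M/n$. Let $\delta\to0$. ∎

*Proof of Theorems 1 and 2.* Propositions 9 and 10 prove Theorem 2 for $T\le1/\rho$. For $T\ge1/\rho$ we have $\mathcal E_{1/\rho}\le\mathcal E_T\le\mathcal E$. By Propositions 8 and 10 and Lemma 7(b), both ends are asymptotic to $K\log M/n$, and $K_T\sim K$. This proves Theorem 1 and the rest of Theorem 2. ∎

## 5. Discussion

The minimax price of subsampling is an explicit function of the imbalance, the budget and the range of odds ratios in the model. When that range is unrestricted, misspecification adds nothing to the price, and repeated passes take nothing off it.

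### 5.1. What the price measures

Theorem 1 is a worst case over models, and particular models can be cheaper. It does not conflict with the fixed-dimensional variance calculation of Fithian and Hastie. Our budget counts retained points. It does not count the work of evaluating the pilot, which can be large for a large model.

The logarithm in $K$ reflects how heavily log loss penalizes an event that was given very small probability. It disappears under squared Hellinger loss $\mathsf h^2=\sum_y(\sqrt{p[y]}-\sqrt{v[y]})^2$ when the model is correct. To see this, take $q=1/2$ in the procedure of Proposition 9 and run it on all $n$ points. At each $x$ its acceptance probabilities are those of local case-control sampling, multiplied by a common factor in $[1,2]$. Pinsker's inequality gives
$$D\ge\frac{(p-v)^2}{2\{p(1-v)+v(1-p)\}}\ge\frac{\mathsf h^2}4.$$
Neither (7) nor (9) uses a bound on odds ratios. So if $\log M=o(k)$, the Hellinger risk is at most $4\log M/n$, and at most $(2+o(1))k$ points are kept with probability tending to one.

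### 5.2. Extensions

*More than two classes.* Theorem 6 holds with the same constants for any finite label set $\mathcal Y$. Let $v$ range over the open simplex, and replace the residual $|y-v|$ by $1-v[y]$ throughout.

For $g_c$, (2) follows from
$$\sum_{y\ne c(x)}\{v[y]\wedge(1-v[y])\}\ge v[c(x)]\wedge(1-v[c(x)]).$$
For $g_p$, it is Jensen's inequality when every $v[y]\le1/2$. Otherwise, merging all labels except the most likely one increases the left side of (2), again by Jensen, and Lemma 4 applies.

It remains to find a pilot with $G_y\le W$ for all $y$. The vector $e(v)$ with entries $a_y(G_y/W-1)$ is continuous and satisfies $e_y\ge-1$ and $v\cdot e(v)\le0$. Also $e_y\to\infty$ as $v[y]\to0$. Apply Brouwer's theorem to the projection of $v+e(v)$ onto the truncated simplex $\{v[y]\ge\varepsilon\text{ for all }y\}$. This gives $v$ with $(v'-v)\cdot e(v)\le0$ for all $v'$ in that set. Taking $v'$ uniform shows that $e_y(v)\le|\mathcal Y|$ for all $y$, so $v$ is interior to the set once $\varepsilon$ is small. The entries of $e(v)$ are then equal, and hence nonpositive. The proof of Theorem 6 is unchanged.

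*Open problems.* We have not determined the price for misspecified models with bounded odds ratios, or when $\log M$ is of order $\log n$ or smaller. Proposition 3 also leaves open how many pilot updates are needed to attain $K$.

## Appendix A: Proof of Lemma 7

Put $\tau=T-1$. Differentiating $\Phi_T(q)/q$ shows that $\Phi_T(q)=\tau qH(q)$, where
$$H(q)=\int_q^1m(\tau u)\frac{du}u,\qquad m(x)=1-\frac{\log(1+x)}x=\int_0^1\frac{xu}{1+xu}\,du.$$
The function $m$ is increasing and concave, and $x/\{2(1+x)\}\le m(x)\le1\wedge(x/2)$. In this notation
$$K_T=\frac{kH(\rho)}{\max_qNqH(q)},\qquad K=\frac{k\log(1/\rho)}{\max_qNq\log(1/q)},\tag{13}$$
with both maxima over $0<q\le1\wedge(k/N)$.

(a) We have $(qH)'=H(q)-m(\tau q)\ge m(\tau q)\{\log(1/q)-1\}$, so $\Phi_T$ increases on $[0,1/e]$. The derivative $\Phi_T'$ is convex and integrates to zero, so $\Phi_T'(1/2)\le0$. This gives the bounds on $q_T$. The last claim follows from $Nq_T\ge(k\wedge N)/e$ and $H(q_T)\ge m(\tau/2)\log2\ge\tau\log2/(4T)$.

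(b) Since $q_T\ge\rho$ and $Nq_T\le k$, (13) gives $K_T\ge1$. The ratio $H(q)/\log(1/q)$ is an average of $m(\tau u)$ over $[q,1]$. It is therefore at most one and increasing in $q$. Evaluating the denominator of $K_T$ at $q=(k/N)\wedge e^{-1}\ge\rho$ gives $K_T\le K$. If $T\ge1/\rho$, then $\rho\tau\ge1/2$, and
$$\log(1/\rho)-H(\rho)=\int_{\rho\tau}^{\tau}\frac{\log(1+x)}{x^2}\,dx=O(1).$$
Together with $H(q)\le\log(1/q)$, this gives $K_T\ge(1-o(1))K$.

(c) We have $\Phi_T'(0)=\tau H(0)$ and $0\le H(0)-H(\rho)\le\rho\tau/2$. Since $\rho\tau\le1$, concavity gives $H(0)\ge\rho\tau\int_0^1m(u/\rho)\,du/u$. The integral tends to infinity.

(d) Use $(1-\delta)m(x)\le m((1-\delta)x)\le m(x)$ in (13). ∎

## Appendix B: Proof of Lemma 11

Condition also on labels for which (11) holds. The labels and the auxiliary randomness have the same joint law under $\mathbb P_0$ and every $\mathbb P_j$. All bounds below are uniform in these variables and in $j$.

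*Change of measure.* Fix $j$. Stop the run just before the answer to the first step for which $C^+$ or $C^-$ exposes $j$. If there is no such step, let the run finish. The stopped transcript determines whether $j\in L$. It describes a product event in $(x_1,\dots,x_n)$, so its likelihood ratio is
$$\Lambda=\prod_{i\text{ accepted}}r_{y_i}(x_i(j))\prod_{i\text{ not accepted}}\mathbb E_0\big[r_{y_i}(X(j))\mid X\in B_i\big].$$
Consequently
$$\mathbb P_j(j\in L)\le M^{1-\delta/2}\,\mathbb P_0(j\in L)+\mathbb P_j(\Lambda>M^{1-\delta/2}).$$
By (12), the first term has average $M^{-\delta/2}n^{O(1)}\to0$ over $j$. We show that the second tends to zero.

*Thin sets.* Call $C$ *thin* if $\mathbb P_0(X\in C)<\zeta$. Fix all points except $x_i$. The sets $C^\pm$ generated for $i$ along the branch on which $i$ is always rejected do not depend on $x_i$. There are at most $2n^2$ of them, and they include every set actually generated for $i$.

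Each thin set has probability at most $n\zeta$ under $\mathbb P_j(\cdot\mid y_i)$. So with probability at least $1-2n^4\zeta=1-2/n$, no point falls in a thin set generated for it. Call this event $\Omega$.

*Unexposed sets.* If $C$ is not thin and does not expose $j$, then $|\mathbb P_0(X(j)=1\mid X\in C)-\nu|\le\zeta$. Hence
$$\big|\mathbb E_0[r_y(X(j))\mid X\in C]-1\big|\le n\zeta,\qquad\big|\mathbb P_j(X(j)=1\mid X\in C,\,Y=y)-\nu_y\big|\le3n\zeta.\tag{14}$$
On $\Omega$, the second product in $\Lambda$ is therefore at most $(1+n\zeta)^n\le e$. Let $Z$ be the sum of $\log r_{y_i}(x_i(j))$ over the acceptances in the stopped run whose set $C^+$ is not thin. Then $\log\Lambda\le Z+1$ on $\Omega$.

*Concentration.* Let $\xi=\log r_y(U)$ with $U\sim\mathrm{Bernoulli}(\nu_y)$. Then $\mathbb E\xi=I_y$, $\mathbb Ee^{-\xi}=1$ and $|\xi|\le\log n$. The elementary inequality $\xi^2\le(2+|\xi|)(e^{-\xi}-1+\xi)$ gives $\mathbb E\xi^2\le(2+\log n)I_y$.

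Condition on the past and on the fact that the current step is an acceptance, before $x_i$ is revealed. Then $x_i$ has law $\mathbb P_j(\cdot\mid X\in C^+,Y=y_i)$. By (14), the corresponding term of $Z$ has conditional mean $I_{y_i}+O(n\zeta\log n)$. Its conditional variance is at most $(2+\log n)I_{y_i}+O(n\zeta\log^2n)$.

By (11), on every path these conditional means sum to at most $(1-\delta+o(1))\log M$, and the conditional variances sum to $O(\log n\log M)$. Chebyshev's inequality for the centered martingale now gives
$$\mathbb P_j\{Z+1>(1-\delta/2)\log M\}=O\Big(\frac{\log n}{\delta^2\log M}\Big)\to0.\qquad∎$$
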